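# Logarithmic or square-root regret in overloaded asynchronous multiplayer bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous multiplayer bandits, $M$ devices, each active with probability $p$, are assigned to $K$ channels of unknown quality. Existing analyses keep at most about $1/p$ devices on each channel and switch off any surplus. We ask what learning costs when $Mp>K$ and no device can be switched off.

For fixed $K$ and small $p$, we determine the minimax regret up to constant factors and find a phase transition at $Mp\simeq K+2$. Apart from a rounding term $p\sqrt T$, the regret is of order $\log T$ below this load and $\sqrt T$ above it. At the critical load it is $T^{1/3}$ for two arms and $T^{1/4}$ for three or more.

One anytime algorithm attains all these rates. Its regret is also bounded in $T$ whenever the optimal assignment is unique. This bound is linear in the excess load, which is optimal, whereas the regret of Greedy can be exponential in it.

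## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among $K$ arms with unknown mean rewards. Multiplayer bandits model radio networks: arms are channels, players are devices, and simultaneous transmissions on a channel are lost. Internet of Things devices are numerous and transmit rarely. This led Bonnefoi et al. (2017) to asynchronous multiplayer bandits (AMMAB), where each of $M$ players is active with probability $p$ at each round.

Richard, Boursier and Perchet (2023) studied the centralized problem. They proved an $O(\sqrt{T\log T})$ bound for UCB, and showed that their algorithm Cautious Greedy has constant regret when the optimal assignment uses every arm. They allow at most $-1/\log(1-p)\simeq 1/p$ players per arm, noting that further players would do better to stay silent.

When $Mp>K$, no assignment satisfies this cap. If players can be silenced, there is then nothing to learn: fill every arm to its peak throughput and silence the rest. But a gateway may control the channels of its devices without controlling their traffic. *How hard is it to learn where to put players that cannot be silenced?*

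The learner can share the surplus among the arms, or sacrifice one arm to protect the others. The objective is no longer concave, and a sacrificed arm is rarely observed because nearly all its transmissions collide.

**Notations.** Vectors are bold, and functions act on them coordinatewise. We write $x_\pm=\max(\pm x,0)$, and $\mathrm{kl}$ for the Bernoulli relative entropy. The positive constants $c,C$ may change from line to line, and $f\asymp h$ means $ch\le f\le Ch$.

**Setting and assumptions.** At round $t$, a central entity that knows $K,M,p$ picks $\mathbf M(t)$ in
$$\mathcal M=\Big\{\mathbf M\in\mathbb Z_{\ge0}^K:\ \sum_kM_k=M\Big\}.$$
Players are then activated independently. Let $\eta_k(t)$ indicate that exactly one player is active on arm $k$. This has probability $g(M_k(t))$, where $g(m)=mp(1-p)^{m-1}$.

The entity observes $\eta_k(t)$ and $\eta_k(t)X_k(t)$ for each $k$. The rewards $X_k(t)\in[0,1]$ are independent of each other and of the activations, with a fixed law of mean $\mu_k$ for arm $k$. If $\mathbf M^*$ maximizes $\langle\boldsymbol\mu,g(\mathbf M)\rangle$ over $\mathcal M$, the regret is
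$$R=\sum_{t=1}^T\langle\boldsymbol\mu,g(\mathbf M^*)-g(\mathbf M(t))\rangle .$$
The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $\mathbb E[R]$ over reward laws. Define the *excess load* $\beta$ by
$$a=-\log(1-p),\qquad \beta=aM-K\simeq Mp-K .$$
The cap of Richard et al. is infeasible whenever $\beta>0$.

**Assumption 1.1.** $K\ge2$, $p\le1/2$ and $\beta\ge2Ka$. In particular, $p\le a\le 2p$.

**Contributions.** Let $\tau=\beta-2$. Set $(d,\alpha)=(2,\frac13)$ if $K=2$, and $(d,\alpha)=(1,\frac14)$ if $K\ge3$. Define
$$\Psi_T=\frac{\log(1+\tau_-T^\alpha)}{\tau_-}+\min(\tau_+,1)^{1/d}\sqrt T,$$
where the first term means $T^\alpha$ when $\tau_-=0$.

**Theorem 1.2.** *Fix $K\ge2$ and $\beta_0\in(0,1]$. There is $p_0>0$ such that, for all $p\le p_0$, all $M$ with $\beta\ge\beta_0$, and all $T\ge1$,*
$$R_T^*\asymp\Psi_T+p\sqrt T .$$
*The constants depend only on $K$ and $\beta_0$.*

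The term $p\sqrt T$ comes from the indivisibility of players, and it vanishes in the limit $p\to0$ of massive networks. At a fixed load, the order of $\Psi_T$ is as follows.

| | $0<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| $K=2$ | $\log T$ | $T^{1/3}$ | $\sqrt T$ |
| $K\ge3$ | $\log T$ | $T^{1/4}$ | $\sqrt T$ |

The threshold is thus two expected transmissions per round above $K$, whatever the value of $K$. It remains visible for fixed $p$ and $T\to\infty$, where the coefficient of $\sqrt T$ is of order $p+\min(\tau_+,1)^{1/d}$.

Theorem 1.2 combines Propositions 3.1 and 3.2 with Lemma 4.1. We also show that the same algorithm has regret $O(K(1+\beta)/r)$ at every horizon, where $r$ is the smallest perturbation of the means that changes the optimum. Lemma 4.2 shows that the factor $\beta/r$ is necessary.

## 2 Related work

**Asynchronous multiplayer bandits.** Dakdouk (2022) gave a sequential assignment rule and an $O(T^{2/3})$ regret bound. The UCB analysis of Richard et al. (2023) does not use their cap, and gives $O(K\sqrt{T\log(KT)})$ in our setting. This is the best earlier worst-case bound we know for it.

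Arroues-Paykin et al. (2026) study the offline problem with heterogeneous players, who may be left unassigned. They observe that submodularity fails on heavily loaded arms, and that selfish players lose much reward by saturating arms.

Non-uniform access to congested channels has been tuned with bandit algorithms (Elmeligy et al., 2025), and exchange arguments for S-shaped returns are classical (Ginsberg, 1974). We claim no novelty for the idea of sacrificing a channel. Our results concern the cost of learning.

**Curvature.** Follow the Leader has logarithmic regret on curved action sets, for means bounded away from zero (Huang et al., 2017). Weaker curvature gives intermediate rates (Kerdreux et al., 2021; Tsuchiya and Ito, 2024). These works assume a curvature condition. Our action set $g(\mathcal M)$ is finite and comes from a non-concave function, and the main task is to find its effective curvature. Our lower bounds use the link between regret and the curvature of the value function, emphasized by Abernethy et al. (2009).

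**Bounded regret.** Regret can be bounded when every arm is always observed with positive probability (Sarıtaç and Tekin, 2017). Degenne et al. (2018) show that free observations at rate $\gamma$ essentially replace $\log T$ by $\log(1/\gamma)$. Proposition 3.2 and Lemma 4.2 establish this phenomenon for overloaded arms. Our index adapts MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016).

**Mean-field models.** Our optimality conditions turn out to be the mean-field equations of the Curie–Weiss–Potts model (Ellis and Wang, 1990). Its phases under general external fields are studied, for three states, by Külske and Meißner (2020). The analogy guides the proof, but we use no result from this literature.

## 3 Load UCB, a centralized algorithm for overloaded AMMAB

### 3.1 Description

The function $g$ peaks at $m_0=\lfloor1/p\rfloor$. An assignment that is optimal for some positive means puts at least $m_0$ players on each arm (Lemma A.1). It therefore observes each arm with probability at least
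$$\gamma=g\big(M-(K-1)m_0\big)\ge e^{-1-2\beta}.$$

Let $T_k(t)$ be the number of rewards observed on arm $k$ before round $t$, and let $\bar X_{k,n}$ be the average of its first $n$ observed rewards. The exploration level is capped according to the load:
$$b(t,n)=4\log\min(t/n,\,1/\gamma).$$

> **Algorithm 1: Load UCB.** At each round $t$:
>
> 1. For each arm $k$, let $n=T_k(t)$. Set $U_k(t)=1$ if $n=0$, and otherwise
> $$U_k(t)=\min\Big(1,\ \sqrt{\bar X_{k,n}}+\sqrt{b(t,n)/n}\Big)^2 .$$
> 2. Play any maximizer of $\langle\mathbf U(t),g(\mathbf M)\rangle$ over $\mathcal M$.

The indices are always positive. Step 2 takes $O(KM^2)$ operations by dynamic programming. The square roots adapt the bonus to arms with small means, which appear in the hardest instances when $K\ge3$.

### 3.2 Regret bound

**Proposition 3.1 (Moderate overload).** *Let $\beta_0\in(0,1]$ and $2Ka\le\beta_0\le\beta\le3$. Load UCB satisfies*
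$$\mathbb E[R]\le C\log(K)\big(\Psi_T+Kp\sqrt T\big),$$
*where $C$ depends only on $\beta_0$.*

Following Richard et al., let $r=r(\boldsymbol\mu)$ be the infimum of $\|\boldsymbol\mu'-\boldsymbol\mu\|_\infty$ over the vectors $\boldsymbol\mu'\in\mathbb R^K$ for which $\mathbf M^*$ is not the unique optimum. Then $r\le1$, and $r>0$ if the optimum is unique. Perturbing each mean in favor of a given $\mathbf M$ shows that
$$\langle\boldsymbol\mu,g(\mathbf M^*)-g(\mathbf M)\rangle\ge r\,\|g(\mathbf M^*)-g(\mathbf M)\|_1.\tag{1}$$

**Proposition 3.2 (Any overload).** *For a universal constant $C$, Load UCB satisfies*
$$\mathbb E[R]\le CK\min\Big(\sqrt T,\ \frac{1+\beta}{r}\Big).$$

Exploration matters here even though every arm is used. Take two arms, the first Bernoulli$(1/2)$ and the second constant at $1/4$, and run Greedy with at least one player per arm. With probability $1/2$, the first sample of arm 1 is zero. Greedy then sends the surplus to arm 1 and waits at least $1/\gamma$ rounds on average for another sample. Its limiting regret is at least $(g(m_0)-\gamma)/(8\gamma)$, which is exponential in $\beta$.

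Proposition 3.1 rests on the following estimate. With the convention $\epsilon/0=\infty$, let
$$\omega(\epsilon)=\min\big(\epsilon^{1/(d+1)},\,\epsilon/\tau_-\big)+\tau_+^{1/d}.$$

**Lemma 3.3 (Stability).** *Under the assumptions of Proposition 3.1, let $\mathbf M$ be optimal for $\boldsymbol\mu\in[0,1]^K$ and $\mathbf M'$ be optimal for $\boldsymbol\mu'\in(0,1]^K$. Put $\epsilon=\|\sqrt{\boldsymbol\mu}-\sqrt{\boldsymbol\mu'}\|_\infty$. Then*
$$\langle\boldsymbol\mu,g(\mathbf M)-g(\mathbf M')\rangle\le C\epsilon\,\big(\omega(\epsilon)+Ka\big),$$
*where $C$ depends only on $\beta_0$.*

*Proof sketch of Proposition 3.1 (see Appendix A for the proofs).* Up to rounding, the excess loads $z_k$ of the arms in an optimal assignment solve
$$z_k=\beta\,\frac{e^{z_k}/\mu_k}{\sum_je^{z_j}/\mu_j}.$$
These are the Potts mean-field equations at inverse temperature $\beta$, with external field $-\log\boldsymbol\mu$.

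Suppose that an estimation error $\epsilon$ moves the solution by $N$ in $\ell_1$ norm, and let $\lambda=(\sum_k1/\mu_k)^{-1}$. The resulting loss is $O(\epsilon\sqrt\lambda N)$. Ignoring rounding, we show that
$$\sqrt\lambda N\,\big(2-\beta+cN^2+c\lambda\mathbf 1_{K\ge3}\big)\le C\epsilon .$$
For $\beta<2$, the loss is $O(\epsilon^2)$. At $\beta=2$ with two arms, only $N^2$ remains in the bracket, and the loss is $O(\epsilon^{4/3})$. A third arm absorbs part of the surplus and contributes the term $\lambda$, which improves the loss to $O(\epsilon^{3/2})$. Summing with $\epsilon\simeq t^{-1/2}$ gives the rates. ∎

## 4 Lower bound

**Lemma 4.1 (Minimax lower bound).** *Under the assumptions of Theorem 1.2, $R_T^*\ge c(\Psi_T+p\sqrt T)$. This holds for Bernoulli rewards, even if all rewards are revealed after every round.*

*Proof sketch (see Appendix B.2).* Take two arms with means close to $q$, and give the others mean 1. When $q$ is small, the first two arms carry nearly all the surplus. For $\beta<2$ they share it, in proportions that become very sensitive to their means as $\beta$ approaches 2. For $\beta>2$ they share it unevenly, however close their means are. The learner must then identify the worse of the two. ∎

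**Lemma 4.2 (Lower bound on the constant).** *Fix $K\ge2$ and $p\le1/2$, and let $M$ be large enough. For every $r_0\in(0,1/16]$, every $T\ge1/(\gamma r_0^2)$ and every algorithm, there is a Bernoulli instance with $r(\boldsymbol\mu)=r_0$ and*
$$\mathbb E[R]\ge\frac{\beta}{100\,r_0}.$$

*Proof sketch (see Appendix B.3).* The whole surplus now goes to the worst arm. A wrong choice takes about $1/(\gamma r_0^2)$ rounds to reveal itself. The learner must therefore reduce its error probability to about $\gamma$, which costs a regret of order $\log(1/\gamma)/r_0$. ∎

## 5 Conclusion, open problems and future work

When surplus players cannot be silenced, the cost of learning changes at excess load 2. Below this load, the optimal assignment is stable under estimation errors, up to rounding. Above it, the optimum can jump.

Three questions remain open. Our bounds match for fixed $K$ and for $\beta$ bounded away from zero, and we have not determined the sharp dependence on $K$. For $K\ge3$, the hard instances near the threshold have two poor arms, so a known lower bound on the means should move the threshold. Finally, we do not know whether these rates survive heterogeneous activation probabilities or decentralization.

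## A Analysis of Load UCB

In Sections A.1–A.3, constants depend only on $\beta_0$.

### A.1 Optimal assignments

Describe an assignment by $y_k=aM_k-1$, so that $\sum_ky_k=\beta$. Then
$$g(M_k)=\kappa\,(1-\ell(y_k)),\qquad \ell(y)=1-(1+y)e^{-y},\qquad\kappa=\frac{e^a-1}{ea}\in[1/e,1].$$
Optimal assignments minimize $\sum_k\mu_k\ell(y_k)$. Note that $\ell(0)=0$, $\ell'(y)=ye^{-y}$ and $\ell''(y)=(1-y)e^{-y}$.

Put $\xi=0$ if $K=2$, and $\xi=Ka$ otherwise.

**Lemma A.1.** *Let $\mathbf M$ be optimal for $\boldsymbol\mu\in(0,1]^K$.*

*(a) For every $k$, $M_k\ge m_0$, $y_k\ge-a$ and $g(M_k)\ge\gamma\ge e^{-1-2\beta}$.*

*(b) If $\mu_j<\mu_k$, then $y_j\ge y_k$. At most one arm has $y_k\ge1+a$.*

*(c) There are $\Lambda>0$ and $\mathbf z\in(0,\infty)^K$ such that*
$$\|\mathbf z-\mathbf y\|_\infty\le a,\qquad\Big|\sum_kz_k-\beta\Big|\le\xi,\qquad\mu_kz_ke^{-z_k}=\Lambda\ \text{ for all }k.$$

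*(d) Under the assumptions of Proposition 3.1, $\sum_kz_k\in[\beta_0/2,\,7/2]$. With $\lambda=(\sum_k1/\mu_k)^{-1}$, we have $z_k\asymp\lambda/\mu_k$ and $\sqrt{\mu_k}\,z_k\le C\sqrt\lambda$.*

*Proof.* (a) The identity
$$g(m+1)-g(m)=p(1-p)^{m-1}\big(1-(m+1)p\big)$$
shows that, on the integers, $g$ is nondecreasing up to $m_0$ and strictly decreasing afterwards. Since $1\le a/p\le1+a$, we have $|am_0-1|\le a$, and hence $M>Km_0$. If some $M_k<m_0$, then some $M_j>m_0$, and moving a player from $j$ to $k$ is a strict improvement.

Thus $m_0\le M_k\le M-(K-1)m_0$, which gives $y_k\ge-a$ and $g(M_k)\ge\gamma$. Finally, $\gamma=\kappa(1+y)e^{-y}$ with $y=\beta-(K-1)(am_0-1)\in[0,2\beta]$.

(b) If $\mu_j<\mu_k$ and $M_j<M_k$, swapping the two loads is a strict improvement by (a). If two arms have $y_j,y_k\ge1+a$, the function
$$s\mapsto\mu_j\ell(y_j-s)+\mu_k\ell(y_k+s)\tag{2}$$
is strictly concave on $[-a,a]$. One of the two feasible moves $s=\pm a$ then strictly decreases it.

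(c) Consider the compact intervals $H_k=\mu_k\ell'([y_k-a,y_k+a])$. For $j\ne k$, optimality gives
$$\mu_j\big(\ell(y_j)-\ell(y_j-a)\big)\le\mu_k\big(\ell(y_k+a)-\ell(y_k)\big).$$
By the mean value theorem, $\min H_j\le\max H_k$. So $\Lambda=\max_j\min H_j$ belongs to every $H_k$. This provides $\mathbf z$, with $|\sum_kz_k-\beta|\le Ka$.

For $K=2$ we choose $\mathbf z$ differently. The function (2) is no larger at $0$ than at $\pm a$, so it has an interior minimizer. This gives a stationary point with $z_1+z_2=\beta$.

In both cases $\sum_kz_k>0$. Hence $\Lambda>0$, and all the $z_k$ are positive.

(d) The bounds on the sum follow from (c). Therefore $z_k=\Lambda e^{z_k}/\mu_k\asymp\Lambda/\mu_k$, and summing over $k$ gives $\Lambda\asymp\lambda$. The last claim uses $\mu_k\ge\lambda$. ∎

### A.2 Proof of Lemma 3.3

The optimal value is continuous in $\boldsymbol\mu$, so we may assume that all means are positive. We may also assume $\epsilon>0$. Take $\mathbf z,\Lambda,\lambda$ and $\mathbf z',\Lambda',\lambda'$ from Lemma A.1.

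Since $\mathbf M'$ is optimal for $\boldsymbol\mu'$ and $\ell$ is Lipschitz on $[-1,\infty)$,
$$\langle\boldsymbol\mu,g(\mathbf M)-g(\mathbf M')\rangle\le\langle\boldsymbol\mu-\boldsymbol\mu',g(\mathbf M)-g(\mathbf M')\rangle\le\epsilon\,(D+CKa),$$
where
$$D=\sum_k\big(\sqrt{\mu_k}+\sqrt{\mu_k'}\big)\,|\ell(z_k)-\ell(z_k')|.$$
It suffices to prove that $D\le C(\omega(\epsilon)+\xi)$.

**Step 1: small means.** Suppose that $\sqrt\lambda\le2\epsilon$. Since $\sqrt{\mu'_k}\le\sqrt{\mu_k}(1+\epsilon/\sqrt\lambda)$ for all $k$, we have $\sqrt{\lambda'}\le\sqrt\lambda+\epsilon\le3\epsilon$. Using $\ell(z)\le z^2$ for $z\ge0$ and Lemma A.1(d),
$$D\le\sum_k(2\sqrt{\mu_k}+\epsilon)z_k^2+\sum_k\big(2\sqrt{\mu_k'}+\epsilon\big)z_k'^2\le C\epsilon .$$
This is enough, because $\epsilon\le1$ and $\tau_-\le2$ imply $\omega(\epsilon)\ge\epsilon/2$.

From now on, $\sqrt\lambda>2\epsilon$. Then $\mu_k'\asymp\mu_k$, hence $z'_k\asymp z_k$, and $\theta_k=\log(\mu_k'/\mu_k)$ satisfies $|\theta_k|\le4\epsilon/\sqrt\lambda$. Set
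$$\mathbf u=\mathbf z'-\mathbf z,\qquad N=\|\mathbf u\|_1,\qquad\delta=\sum_ku_k,\qquad v=\sqrt\lambda\,N .$$
As $|\ell(z_k)-\ell(z'_k)|\le Cz_k|u_k|$, Lemma A.1(d) gives $D\le Cv$. If $N\le4\xi$ we are done, so assume that $N>4\xi\ge2|\delta|$.

**Step 2: an exact linearization.** Let $w_k=u_k/\log(z_k'/z_k)$ be the logarithmic mean of $z_k$ and $z_k'$, with $w_k=z_k$ if $u_k=0$. Taking logarithms in Lemma A.1(c) and subtracting gives
$$u_k\,(1/w_k-1)=\log(\Lambda'/\Lambda)-\theta_k .\tag{3}$$
Since $w_k$ lies between $z_k$ and $z'_k$, we have $w_k\ge c\lambda$ and $W:=\sum_kw_k\in[c,4]$.

Let $\bar z_k=(z_k+z_k')/2$ and $s=u_k/(2\bar z_k)\in(-1,1)$. Then
$$w_k=\frac{\bar z_k\,s}{\operatorname{artanh}s}\le\frac{\bar z_k}{1+s^2/3}\le\bar z_k\Big(1-\frac{s^2}4\Big)=\bar z_k-\frac{u_k^2}{16\bar z_k}.$$
Summing, and applying Cauchy–Schwarz with $\sum_k\bar z_k\le4$, we obtain
$$W\le\beta+\xi-N^2/64 .\tag{4}$$

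**Step 3: separating the signs.** Let $I_+=\{k:u_k\ge0\}$ and $I_-=\{k:u_k<0\}$. Put
$$P_\pm=\sum_{I_\pm}|u_k|=\frac{N\pm\delta}2\ge\frac N4,\qquad W_\pm=\sum_{I_\pm}w_k .$$
For $k\in I_\pm$, let $x_k=|u_k|/P_\pm$, and define $Q_\pm=\sum_{I_\pm}x_k^2(1/w_k-1)$. Average (3) over each group with the weights $x_k$, and subtract the two averages. The term $\log(\Lambda'/\Lambda)$ cancels, leaving
$$P_+Q_++P_-Q_-\le2\|\boldsymbol\theta\|_\infty\le8\epsilon/\sqrt\lambda .\tag{5}$$

Expanding the squares shows that
$$Q_\pm=\frac1{W_\pm}-1+\sum_{I_\pm}\frac{(x_k-w_k/W_\pm)^2}{w_k}+\Big(1-\sum_{I_\pm}x_k^2\Big).$$
The last two terms are nonnegative.

If $K\ge3$, one group has at least two elements, so it contains an index $j$ with $x_j\le1/2$. For this group, $1-\sum x_k^2\ge2x_j(1-x_j)\ge x_j$. Distinguishing whether or not $x_j\ge w_j/(2W_\pm)$, its last two terms sum to at least
$$\min\Big(\frac{w_j}{2W_\pm},\frac{w_j}{4W_\pm^2}\Big)\ge c\lambda .$$

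Next, by Cauchy–Schwarz,
$$\frac{P_+}{W_+}+\frac{P_-}{W_-}\ge\frac{(\sqrt{P_+}+\sqrt{P_-})^2}{W}=\frac{N+\sqrt{N^2-\delta^2}}W\ge\frac{2N-\delta^2/N}{W}.$$
Hence (5) implies
$$\frac{2N-\delta^2/N}{W}-N+c\lambda N\,\mathbf 1_{K\ge3}\le\frac{8\epsilon}{\sqrt\lambda}.$$
Multiply by $W\sqrt\lambda$, and use (4), $W\in[c,4]$ and $|\delta|\le2\xi$:
$$v\Big(\frac{N^2}{64}+c\lambda\mathbf 1_{K\ge3}-\tau-\xi-\frac{4\xi^2\lambda}{v^2}\Big)\le32\epsilon .\tag{6}$$

**Step 4: solving for $v$.** If $K=2$, then $\xi=0$ and $N\ge v$, so $v(v^2/64-\tau)\le32\epsilon$.

If $K\ge3$, we may assume that $v$ exceeds a large constant times $\xi$, since otherwise we are done. Then $4\xi^2\lambda/v^2\le c\lambda/2$. The AM–GM inequality gives $N^2/64+c\lambda/2\ge2c'v$ for some $c'>0$, and we may also assume $\xi\le c'v$.

In both cases, we have reached
$$v\,(c'v^d-\tau)\le32\epsilon .$$
If $\tau\le0$, this bounds both $c'v^{d+1}$ and $\tau_-v$ by $32\epsilon$. If $\tau>0$, then either $c'v^d\le2\tau$ or $c'v^{d+1}\le64\epsilon$. Thus $v\le C\omega(\epsilon)$. ∎

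### A.3 Proof of Proposition 3.1

The observed rewards of an arm are i.i.d., so their averages form a reverse martingale. Doob's inequality makes the Chernoff–Hoeffding bound uniform in the sample size. Together with $\mathrm{kl}(q,\mu)\ge(\sqrt q-\sqrt\mu)^2$, it gives, for $n_0,x>0$ and either sign,
$$\mathbb P\Big(\exists n\ge n_0:\ \pm\big(\sqrt{\bar X_{k,n}}-\sqrt{\mu_k}\big)\ge x\Big)\le e^{-n_0x^2}.\tag{7}$$

Let $B=4\log(1/\gamma)$ and $\epsilon_t=\|\sqrt{\mathbf U(t)}-\sqrt{\boldsymbol\mu}\|_\infty\le1$. For $t\ge2$, put $n_t=\gamma(t-1)/2$. By Lemma A.1(a), $T_k(t)$ stochastically dominates a Binomial$(t-1,\gamma)$ variable, so $\mathbb P(T_k(t)<n_t)\le e^{-n_t/4}$. With (7), this gives
$$\mathbb P(\epsilon_t>x)\le3Ke^{-n_tx^2/4}\qquad\text{for }2\sqrt{B/n_t}\le x\le1 .$$
Since $\gamma\ge e^{-7}$, integration yields $\mathbb E[t\epsilon_t^2]\le C\log K$. This also holds for $t=1$.

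The function $\omega(x)$ is nondecreasing and $\omega(x)/x$ is nonincreasing, so
$$\epsilon_t\,\omega(\epsilon_t)\le(1+t\epsilon_t^2)\,t^{-1/2}\omega(t^{-1/2}).$$
Lemma 3.3 with $\boldsymbol\mu'=\mathbf U(t)$ now gives
$$\mathbb E[R]\le C\log(K)\sum_{t\le T}t^{-1/2}\big(\omega(t^{-1/2})+Ka\big).$$
To conclude, note that $t^{-1/2}\omega(t^{-1/2})=\min\big(t^{\alpha-1},1/(\tau_-t)\big)+\tau_+^{1/d}t^{-1/2}$. Its sum over $t\le T$ is at most
$$2\int_0^T\frac{t^{\alpha-1}}{1+\tau_-t^\alpha}\,dt+2\tau_+^{1/d}\sqrt T\le8\Psi_T .\qquad∎$$

### A.4 Proof of Proposition 3.2

Constants are universal here. Let $\rho_t$ be the regret of round $t$, and let $\boldsymbol\Delta=g(\mathbf M(t))-g(\mathbf M^*)$. The choice of $\mathbf M(t)$ gives $\rho_t\le\langle\mathbf U(t)-\boldsymbol\mu,\boldsymbol\Delta\rangle$. As in Wang and Chen (2017), we double this inequality and subtract (1):
$$\rho_t\le2\langle\mathbf U(t)-\boldsymbol\mu,\boldsymbol\Delta\rangle-r\|\boldsymbol\Delta\|_1 .$$
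Write $E_k(t)=\sqrt{U_k(t)}-\sqrt{\mu_k}$. Since $|U_k(t)-\mu_k|\le2|E_k(t)|$ and $-1\le\Delta_k\le g(M_k(t))$,
$$\rho_t\le4\sum_k\Big[\big(E_k(t)-r/4\big)_+\,g(M_k(t))+\big(-E_k(t)-r/4\big)_+\Big].\tag{8}$$
Fix $k$. We will use $\sum_{n=1}^Te^{-ns^2}\le\min(T,s^{-2})$ and
$$F(x):=\int_x^\infty\min(T,s^{-2})\,ds\le\min(2\sqrt T,1/x).$$

**Overestimation.** In expectation, $g(M_k(t))$ can be replaced by $\eta_k(t)$. Each value of $T_k(t)$ occurs in at most one round with $\eta_k(t)=1$. By (7), the first term in (8) therefore has expected sum at most
$$1+F(r/8)+\sum_{n=1}^{T-1}\Big(\sqrt{b(T,n)/n}-r/8\Big)_+ .$$
The last sum is at most $16B/r$, because $b\le B$. It is also at most $2\int_0^T\sqrt{\log(T/n)/n}\,dn\le C\sqrt T$.

**Underestimation.** The second term in (8) vanishes when $U_k(t)=1$. We split the other rounds according to $n=T_k(t)\ge1$.

If $n\le\gamma t$, then $b(t,n)=B$. Given the past when the $n$-th sample arrives, the expected number of rounds with $T_k(t)=n$ is at most $1/\gamma$. By (7), these rounds contribute at most
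$$\frac1\gamma\sum_{n=1}^T\int_{r/4}^\infty e^{-B-ns^2}\,ds\le F(r/4).$$

If $n>\gamma t$, then $b(t,n)=4\log(t/n)$. On the block $2^{-j-1}t<n\le2^{-j}t$, with $j\ge0$, we have $b(t,n)/n\ge2^{j+2}j\log(2)/t$. Applying (7) on each block gives, for $s>0$,
$$\mathbb P\big(T_k(t)>\gamma t,\ -E_k(t)\ge s\big)\le\sum_{j\ge0}4^{-j}e^{-2^{-j-1}ts^2}.$$
The sum of this bound over $t\le T$ is at most $4\min(T,s^{-2})$. These rounds thus contribute at most $4F(r/4)$.

Summing over the arms, with $r\le1$ and $B\le4+8\beta$, proves the result. ∎

## B Proofs of the lower bounds

We use $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. We also use the Bretagnolle–Huber inequality: for any event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

### B.1 From slopes to regret

**Lemma B.1.** *Let $0<S\le1$, and let $\boldsymbol\mu(s)=\boldsymbol\mu^0+s\mathbf e$, for $|s|\le3S$, be Bernoulli instances such that*
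$$\sum_k\mathrm{kl}\big(\mu_k(s),\mu_k(s')\big)\le10(s-s')^2 .$$
*Suppose that $\mathbf M$ and $\mathbf M'$ are each optimal at some point of $[-S,S]$, and put $J=|\langle\mathbf e,g(\mathbf M)-g(\mathbf M')\rangle|$. Then, even with full information,*
$$R_T^*\ge c\,\frac JS\log(1+S^2T)$$
*for a universal constant $c$.*

*Proof.* The value $V(s)=\max_{\mathbf M}\langle\boldsymbol\mu(s),g(\mathbf M)\rangle$ is convex. Two of its subgradients on $[-S,S]$ differ by $J$, so the measure $V''$ gives this closed interval mass at least $J$.

Fix an algorithm and a round $t$. Let $h=\min(S,t^{-1/2})$, and let $\bar\rho_t(s)$ be the expected regret of that round under $\boldsymbol\mu(s)$. For $|s|\le2S$, the regrets of any one assignment at $s-h$ and $s+h$ sum to at least
$$V_h(s):=V(s-h)+V(s+h)-2V(s)=\int(h-|s-x|)_+\,V''(dx).$$
The two corresponding laws of $\mathbf M(t)$ have relative entropy at most $40th^2\le40$. Their overlap is therefore at least $\frac12e^{-40}$, and
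$$\bar\rho_t(s-h)+\bar\rho_t(s+h)\ge cV_h(s).$$
Integrating over $[-2S,2S]$ gives $\int_{-3S}^{3S}\bar\rho_t\ge ch^2J$. The total regret, averaged over $s\in[-3S,3S]$, is thus at least
$$\frac{cJ}{S}\sum_{t\le T}\min(S^2,1/t)\ge\frac{cJ}{2S}\log(1+S^2T).\qquad∎$$

### B.2 Proof of Lemma 4.1

Constants now depend on $K$ and $\beta_0$, and $a$ is small enough in terms of them.

**Step 1: the rounding term, for $\beta\le3$.** Consider the segment from $(\frac14,\frac12,\frac12,\dots,\frac12)$ to $(\frac12,\frac14,\frac12,\dots,\frac12)$. By Lemma A.1(c) and (d), all optimal assignments along it have $y_k,z_k\in[c,4]$.

No assignment is optimal at both ends. Indeed, Lemma A.1(b) would force $y_1=y_2$. At the first end, we would then have $|z_1-z_2|\le2a$ and $\ell'(z_1)=2\ell'(z_2)\ge c$, which is impossible for small $a$.

The sets on which the various assignments are optimal form a finite closed cover of the segment. By connectedness, some point $\boldsymbol\mu^0$ has two distinct optimal assignments. They differ in some coordinate $k$, and there $|g(M_k)-g(M'_k)|\ge ca$.

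Apply Lemma B.1 along that coordinate with $S=1/(24\sqrt T)$. The varying mean stays in $[\frac18,\frac58]$, so the entropy condition holds, and
$$R_T^*\ge ca\sqrt T .\tag{9}$$

**Step 2: two poor arms.** For $0<q\le1/4$ and $0<S\le\sqrt q/6$, let
$$\boldsymbol\mu(s)=(q-\sqrt q\,s,\ q+\sqrt q\,s,\ 1,\dots,1).$$
For $|s|\le3S$, the first two means lie in $[q/2,3q/2]$, so the entropy condition holds.

Let $\mathbf y$ be optimal at $s=S$. Swapping its first two coordinates gives an optimum at $s=-S$. Lemma B.1 thus applies with
$$J=2\kappa\sqrt q\,|\ell(y_1)-\ell(y_2)|.\tag{10}$$

By Lemma A.1(b), $y_1$ is the largest coordinate and all the others are below $1+a$. For $k\ge3$, we then have $z_k\le3$ and $z_ke^{-z_k}=\mu_1z_1e^{-z_1}\le q/e$. Consequently,
$$|y_k|\le8q+a\quad(k\ge3),\qquad -a\le y_2<1+a .\tag{11}$$

If $\beta\ge3$, take $q=1/(100K)$, $a\le1/(10K)$ and $S=\sqrt q/(6\sqrt T)$. Then (11) gives $y_2\in[-0.05,1.05]$ and $y_1\ge1.75$. Hence $J\ge c$ and $R^*_T\ge c\sqrt T$, as required. From now on, $\beta\le3$.

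**Step 3: forcing an imbalance.** Let $0<x\le x_0$, where $x_0$ is a small constant. Take $q=1/4$ if $K=2$, and $q=x^2$ if $K\ge3$. Put $v=\sqrt q\,x\asymp x^{2/d}$ and $C_1=9K+32/\beta_0^2$. We claim that, for $S>0$,
$$C_1v\,(C_1x^2-\tau)_+\le S\le\frac{\sqrt q}6\quad\Longrightarrow\quad R_T^*\ge c\,\frac vS\log(1+S^2T).\tag{12}$$
If $a>v/2$, this follows from (9), because $\log(1+S^2T)\le S\sqrt T$. So assume $a\le v/2$.

Write $y_1=\bar y+u^*$ and $y_2=\bar y-u^*$, with $u^*\ge0$. By (11), $|2\bar y-\beta|\le9Kx^2$; for $K=2$ the left side is zero. If $x_0$ is small enough, then $\bar y\in[\beta_0/4,2]$ and $x\le\bar y/2$.

Consider $f(u)=\mu_1(S)\,\ell(\bar y+u)+\mu_2(S)\,\ell(\bar y-u)$. For $0\le u\le x$, the derivative $f'(u)$ has the sign of
$$\operatorname{artanh}(u/\bar y)-u-\operatorname{artanh}(S/\sqrt q).$$
Since $\operatorname{artanh}s\le s+s^3$ on $[0,1/2]$,
$$\operatorname{artanh}(u/\bar y)-u\le\frac u{\bar y}\Big(1-\bar y+\frac{x^2}{\bar y^2}\Big)\le\frac u{2\bar y}\,(C_1x^2-\tau)\le\frac S{\sqrt q}.$$
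So $f$ is strictly decreasing on $[0,x]$. Moving one player from arm 2 to arm 1 increases $u$ by $a$, so optimality forces $u^*>x-a\ge x/2$.

Moreover, $y_2\in[-a,\bar y]$, which gives $\ell(y_2)\le\ell(\bar y)$ for small $a$. Therefore
$$\ell(y_1)-\ell(y_2)\ge\ell(\bar y+x/2)-\ell(\bar y)\ge cx .$$
By (10), $J\ge cv$, and (12) follows.

**Step 4: choosing the scale.** Let $c_0$ be a small constant with $C_1c_0^2\le1$.

For the first term of $\Psi_T$, set
$$\sigma=\max(\tau_-,T^{-\alpha})\le2,\qquad x=c_0\sqrt\sigma,\qquad S=2C_1v\sigma .$$
Both conditions in (12) hold when $c_0$ is small, and $S^2\asymp\sigma^{2+2/d}=\sigma^{1/\alpha}$. Since $\sigma T^\alpha\ge1$,
$$R_T^*\ge\frac c\sigma\log\big(1+c\,\sigma^{1/\alpha}T\big)\ge\frac {c'}\sigma\log(1+\sigma T^\alpha).$$
If $\sigma=\tau_-$, this is a constant times the first term of $\Psi_T$. Otherwise it is at least $cT^\alpha$, and that term is always at most $T^\alpha$.

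For the second term, we may assume $T^{-\alpha}\le\tau\le1$, since otherwise the first term dominates it. Take $x=c_0\sqrt\tau$ and $S=c_0/(6\sqrt T)$. Then $(C_1x^2-\tau)_+=0$ and $S\le\sqrt q/6$. So (12) gives
$$R_T^*\ge cv\sqrt T\ge c'\tau^{1/d}\sqrt T .$$
Together with (9), this proves the lemma. ∎

### B.3 Proof of Lemma 4.2

Let $G=g(m_0)$. As $M\to\infty$ with $K$ and $p$ fixed, $\log(1/\gamma)\sim\beta$. We may therefore assume $\gamma\le G/4$.

**The optimal assignments.** Suppose that all means lie in $[1/4,1]$. By Lemma A.1(b), every arm except the most loaded one has fewer than $1+2/a$ players. The throughput of the most loaded arm thus tends to zero as $M\to\infty$.

If another arm has more than $m_0$ players, removing one of them gains at least a positive constant depending only on $p$. For large $M$, moving that player to the most loaded arm is then a strict improvement. Hence the optimal assignments are exactly those with $m_0$ players on every arm except one arm of smallest mean.

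It follows that the instances
$$\boldsymbol\mu^\pm=\big(\tfrac12\pm2r_0,\ \tfrac12,\ \tfrac34,\dots,\tfrac34\big)$$
both have $r=r_0$. The optimal throughput of arm 1 is $\gamma$ under $\boldsymbol\mu^-$ and $G$ under $\boldsymbol\mu^+$.

**Change of measure.** Let $n=\lfloor1/(\gamma r_0^2)\rfloor\le T$ and $Z=\sum_{t\le n}g(M_1(t))$. Let $R^\pm$ be the expected regrets over the first $n$ rounds, and put $Y=r_0\max(R^-,R^+)$. By (1),
$$R^-\ge r_0\,\mathbb E^-[(Z-\gamma n)_+],\qquad R^+\ge r_0\,\mathbb E^+[Gn-Z].$$
The instances differ only on arm 1, whose expected number of observations under $\boldsymbol\mu^-$ is $\mathbb E^-[Z]$. The chain rule gives
$$\mathrm{KL}(\mathbb P^-,\mathbb P^+)\le70\,r_0^2\,\mathbb E^-[Z]\le70(1+Y).$$
Apply the Bretagnolle–Huber inequality to the event $\{Z\ge Gn/2\}$:
$$2Y\ge r_0(R^-+R^+)\ge\frac{r_0^2Gn}{8}\,e^{-70(1+Y)}\ge\frac G{16\gamma}\,e^{-70(1+Y)} .$$
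Since $Y\le e^Y$, we get $71Y\ge\log(1/\gamma)-70-\log(32/G)$. For large $M$, this implies $Y\ge\beta/100$. Regret is nondecreasing in time, so the bound also holds at horizon $T$. ∎
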